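# MINIMAX ESTIMATION UNDER SMALL MULTIPLICATIVE NOISE: RISK PLATEAUS AND A PARITY RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $Y=X(1+a\xi)$, where $0<a\le 1/2$ is known and $\xi$ is independent of $X$, with known law on $[-1,1]$. The density of $X$ lies in a Sobolev ball of order $s>1/2$ on a compact subinterval of $(0,\infty)$. We study the minimax integrated squared risk jointly in $n$ and $a$. For uniform $\xi$, which is the model of Comte and Dion, we find its order for all $(n,a)$, for both the density and the survival function. For general $\xi$, we show that a zero of the characteristic function can stall density estimation: as $a\to0$, the risk is asymptotically constant over a polynomial range of sample sizes, and we compute the constant. If the first positive zero has multiplicity $k$, this plateau ends at $n\asymp a^{-2s-k-1}$ for odd $k$ and at $n\asymp a^{-2s-k-1/2}$ for even $k$. With the noise $e^{a\xi}$, it ends at $n\asymp a^{-2s-2k}$. For triangular $\xi$, the order of the risk depends on the arithmetic of $a$, and we give an example in which more noise yields a polynomially smaller minimax risk.

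**AMS Subject Classification** 62G07 − 62C20 − 62N01

**Keywords.** Data masking. Hermite polynomials. Minimax lower bound. Multiplicative noise.

## 1. Introduction

This paper deals with the observations
$$Y_j=X_jU_j,\qquad U_j=1+a\xi_j,\qquad j=1,\dots,n,\qquad 0<a\le 1/2. \tag{1.1}$$
The samples $(X_j)$ and $(\xi_j)$ are i.i.d. and independent of each other, and $|\xi_j|\le1$. The level $a$ and the law of $\xi_1$ are known. The targets are the density $f$ and the survival function $\overline F$ of $X_1$.

Comte and Dion [2016] study (1.1) with $\xi$ uniform on $[-1,1]$, as a model for imprecise answers and for the masking of confidential data (see Sinha et al. [2011]). They build Laguerre projection estimators and bound their risks. In these applications $a$ is small, and in data masking it is chosen by the data holder. However, the variance terms of their bounds keep the same order as $a\to0$. We ask how much any estimator can gain from a small $a$.

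For a fixed noise law the problem is well understood. Belomestny and Goldenshluger [2020] and Brenner Miguel et al. [2021] obtain minimax rates for the density by Mellin methods, and Brenner Miguel and Phandoidaen [2022] treat the survival function. As in Fan [1991], these rates are set by the decay of the transform of the noise, and the constants in the lower bounds depend on the noise law. In additive models with fixed noise, zeros of the characteristic function can slow down estimation (Hall and Meister [2007]). For errors of uniform type they do not, provided that $f$ has a finite endpoint or light enough tails (Delaigle and Meister [2011], Belomestny and Goldenshluger [2021]). Vanishing additive noise is considered by Fan [1992], Delaigle [2008] and Durot and Mukherjee [2024], for ordinary smooth or supersmooth errors. To our knowledge, the effect of zeros on the minimax risk under vanishing noise has not been determined. We show that it is decisive, even for compactly supported $f$.

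We work on a Sobolev ball of order $s>1/2$ of densities supported in a compact subinterval of $(0,\infty)$, and obtain three results.

First, for uniform noise, the minimax risk for the density has order
$$n^{-2s/(2s+1)}+\min\big\{a^{2s},\,(a/n)^{2s/(2s+3)}\big\}$$
for all $n$ and $a\le1/2$. The survival function can be estimated at the parametric rate if and only if $a=O(n^{-1/(2s+2)})$.

Second, let $\xi$ be arbitrary, and suppose that the first positive zero $w$ of its characteristic function has multiplicity $k$. As $a\to0$, the minimax risk for the density is equivalent to an explicit constant times $(a/w)^{2s}$ throughout the range
$$a^{-2s-1}\ll n\ll a^{-2s-\kappa(k)},\qquad \kappa(k)=\begin{cases}k+1,&k\text{ odd},\\ k+1/2,&k\text{ even},\end{cases} \tag{1.2}$$
and both ends of this range are sharp. If $1+a\xi$ is replaced by $e^{a\xi}$, which changes the noise only by $O(a^2)$, then $\kappa(k)$ becomes $2k$. The approximation $\log(1+a\xi)\approx a\xi$ therefore misjudges the required sample size by a power of $a$ whenever $k\ge2$.

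Third, for triangular noise, we give the order of the risk for the density for all $n$ and $a\le1/2$. It is not monotone in $a$, even up to constants. For a suitable sample size, the level $1/N$ is polynomially worse than the larger level $1/(N-\sqrt2)$.

The reason for (1.2) is the quadratic term of $\log(1+a\xi)$. It acts on the characteristic function like a heat flow in imaginary time, and splits a zero of order $k$ into $k$ zeros placed along a diagonal like those of a Hermite polynomial. One of them stays close to the real axis exactly when $k$ is odd. Hermite splitting under the heat flow is a known phenomenon, see for instance Polymath [2019] and Zhang [2026]. Placing perturbations at the zeros of the noise transform is an idea found in Hall and Meister [2007]. Diophantine effects in deconvolution appear in Johnstone and Raimondo [2004], where they come from periodic boundary conditions. Our model has no periodicity.

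Section 2 gives general risk bounds and treats uniform noise. Section 3 proves the plateau and the parity rule, and compares (1.1) with the model that is additive on the logarithmic scale. Section 4 contains the triangular example. The proofs are in Section 5.

## 2. Density and survival function at every noise level

2.1. **Notations.** We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R^+)$ or $\mathbb L^2(\mathbb R)$, and set
$$h^\star(u)=\int h(t)e^{iut}dt,\qquad |h|_s^2=\frac1{2\pi}\int|u|^{2s}|h^\star(u)|^2du.$$
For $c\in\mathbb R$, let
$$\mathcal M_cf(u)=\int_0^\infty x^{c+iu}f(x)\,dx,\qquad m_c(u)=\mathbb E[U^{c+iu}].$$
The index $c$ is omitted when $c=-1/2$. The map $f\mapsto f^\flat$, with $f^\flat(t)=e^{t/2}f(e^t)$, is an isometry from $\mathbb L^2(\mathbb R^+)$ onto $\mathbb L^2(\mathbb R)$, and $(f^\flat)^\star=\mathcal Mf$.

Fix $s>1/2$ and a compact interval $I\subset(0,\infty)$ of positive length. Let $L_0$ be the infimum of $|f^\flat|_s^2$ over densities supported in $I$. Fix $L>L_0$, and put
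$$\mathcal F=\{f\text{ density supported in }I:\ |f^\flat|_s^2\le L\},\qquad \Lambda=L-L_0 .$$
The minimax risks are
$$R(n,a)=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|^2,\qquad \overline R(n,a)=\inf_{\widehat S}\sup_{f\in\mathcal F}\mathbb E\|\widehat S-\overline F\|^2 .$$

Comte and Dion place a Sobolev-Laguerre condition on an auxiliary function which depends on $a$. To compare noise levels we need a fixed class, so we place the condition on $f$. Our exponents and theirs thus refer to different classes.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $s,L,I$, the law of $\xi$ and other fixed quantities. They never depend on $n$, $a$ or the cut-off $T$. Finally, $\langle x\rangle$ is the distance from $x$ to $2\pi\mathbb Z$, and $\|x\|_{\mathbb Z}$ is its distance to $\mathbb Z$.

2.2. **Estimation strategy.** We have $\mathbb E[Y^{c+iu}]=m_c(u)\mathcal M_cf(u)$ and $\mathcal M\overline F(u)=\mathcal M_{1/2}f(u)/(1/2+iu)$. These identities lead to the cut-off estimators of Brenner Miguel et al. [2021] and Brenner Miguel and Phandoidaen [2022]:
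$$\widehat f_{c,T}(x)=\frac{\mathbf 1_I(x)}{2\pi n}\sum_{j=1}^n\int_{-T}^T\frac{x^{-c-1-iu}\,Y_j^{c+iu}}{m_c(u)}du,\qquad 
\widehat S_T(x)=\frac1{2\pi n}\sum_{j=1}^n\int_{-T}^T\frac{x^{-1/2-iu}\,Y_j^{1/2+iu}}{(1/2+iu)\,m_{1/2}(u)}du .$$
Our cut-offs may depend on $s$; adaptation is not considered.

2.3. **General risk bounds.** Part (i) below is the usual bias-variance bound for these estimators. Part (ii) is a converse which is uniform in the noise level.

**Proposition 2.1.** *Let $U=1+a\xi$ or $U=e^{a\xi}$. Fix $c\in\mathbb R$, and let $T\ge1$.*

*(i) If $m_c$, respectively $m_{1/2}$, has no real zero, then uniformly on $\mathcal F$,*
$$\mathbb E\|\widehat f_{c,T}-f\|^2\lesssim T^{-2s}+\frac1n\int_0^T\frac{du}{|m_c(u)|^2},\qquad 
\mathbb E\|\widehat S_T-\overline F\|^2\lesssim T^{-2s-2}+\frac1n\int_0^T\frac{du}{(1+u)^2|m_{1/2}(u)|^2}.$$

*(ii) Fix $A,q>0$. Let $\mu$ be a positive, even, continuous function, which may depend on $a$, such that*
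$$|m_c(u)|\le A\mu(u),\qquad \mu(u+v)\le A(1+|v|)^q\mu(u),\qquad u,v\in\mathbb R. \tag{2.1}$$
*Then $R(n,a)\gtrsim\Gamma$ and $\overline R(n,a)\gtrsim T^{-2}\Gamma$, where $\Gamma=\min\{T^{-2s},\,n^{-1}\int_0^T\mu^{-2}\}$.*

The choice $\mu\equiv1$, with $T=n^{1/(2s+1)}$ or $T=1$, gives the lower bounds of the direct problem:
$$R(n,a)\gtrsim n^{-2s/(2s+1)},\qquad \overline R(n,a)\gtrsim n^{-1}. \tag{2.2}$$

2.4. **Uniform noise.**

**Theorem 2.2.** *In model (1.1) with $\xi$ uniform on $[-1,1]$, for all $n\ge1$ and $0<a\le1/2$,*
$$R(n,a)\asymp n^{-\frac{2s}{2s+1}}+\min\Big\{a^{2s},\Big(\frac an\Big)^{\frac{2s}{2s+3}}\Big\},\qquad 
\overline R(n,a)\asymp\frac1n+\Big(\frac an\Big)^{\frac{2s+2}{2s+3}}.$$

There are three regimes for the density. Up to $n=a^{-2s-1}$, the noise does not affect the rate. From there to $n=a^{-2s-2}$, additional observations do not improve the rate. The deconvolution exponent appears only afterwards. The survival function keeps its parametric rate exactly until the end of the second regime.

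## 3. General noise and comparison with the additive model

Let $\xi$ be any random variable with $|\xi|\le1$, and let $\phi(w)=\mathbb E[e^{iw\xi}]$. This function is entire, so its zeros are isolated and have finite multiplicity. We compare (1.1) with the model
$$Y_j=X_jU_j,\qquad U_j=e^{a\xi_j}, \tag{3.1}$$
in which $\log Y_j=\log X_j+a\xi_j$.

3.1. **Splitting of a multiple zero.** In model (3.1), $m(u)=\phi(a(u+i/2))$, so multiplicities are preserved. This fails in model (1.1). Define the Hermite polynomials by $e^{xt-t^2/2}=\sum_k\mathrm{He}_k(x)t^k/k!$. The zeros $x_1,\dots,x_k$ of the monic polynomial $\mathrm{He}_k$ are real and simple, and $0$ is one of them if and only if $k$ is odd.

**Lemma 3.1.** *Let $w>0$ be a zero of $\phi$ of multiplicity $k$, and put $\gamma=\mathbb E[\xi^ke^{iw\xi}]/k!\neq0$. In model (1.1), there is a constant $C_1$ such that, for all $z\in\mathbb C$ and $a>0$ with $r:=|z|+\sqrt a\le1/2$,*
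$$\Big|m\Big(\frac{w+z}a\Big)-\gamma\prod_{l=1}^k\big(iz-e^{i\pi/4}\sqrt{wa}\;x_l\big)\Big|\le C_1r^{k+1}.$$

3.2. **Height and length of the plateaus.** Define $\kappa(k)$ by (1.2) in model (1.1), and by $\kappa(k)=2k$ in model (3.1). For $W>0$, let $K(W)$ be the largest value of $\kappa(k)$ over the multiplicities $k$ of the zeros of $\phi$ in $(0,W)$. Set $K(W)=1$ if there is no such zero.

**Theorem 3.2.** *The following statements hold in each of the models (1.1) and (3.1).*

*(i) Fix $W>0$ with $\phi(W)\ne0$. There is a constant $C$ such that, as $a\to0$ and uniformly in $n$,*
$$R(n,a)\le(\Lambda+o(1))\Big(\frac aW\Big)^{2s}+\frac{C}{n\,a^{K(W)}}.$$

*(ii) Let $w>0$ be a zero of $\phi$ of multiplicity $k$, and let $0<\eta<1$. There are $c_0,a_0>0$ such that*
$$R(n,a)\ge(1-\eta)\Lambda\Big(\frac aw\Big)^{2s}\qquad\text{whenever }a\le a_0\text{ and }n\le c_0\,a^{-2s-\kappa(k)}.$$

For odd $k$ in model (1.1), we have no lower bound on the distance from the central zero to the real axis. The estimator used in (i) is therefore corrected by a control variate.

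**Corollary 3.3.** *In each of the two models, let $a\to0$.*

*(i) If $W>0$ and $\phi(W)\neq0$, the smallest $n$ such that $R(n,a)\le\Lambda(a/W)^{2s}$ has order $a^{-2s-K(W)}$.*

*(ii) Let $w>0$ be a zero of $\phi$ whose multiplicity $k$ exceeds that of every smaller positive zero. If $na^{2s+K(w)}\to\infty$ and $na^{2s+\kappa(k)}\to0$, then*
$$R(n,a)\sim\Lambda(a/w)^{2s}.$$

Part (i), applied with $W$ just below and just above $w$, shows that both ends of the range in (ii) are sharp. For uniform noise, the second regime of Theorem 2.2 has the exact height $\Lambda(a/\pi)^{2s}$.

| Multiplicity $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $U=1+a\xi$ | 2 | 5/2 | 4 | 9/2 | 6 | 13/2 |
| $U=e^{a\xi}$ | 2 | 4 | 6 | 8 | 10 | 12 |

TABLE 1. The exponent $\kappa(k)$. The plateau ends at $n\asymp a^{-2s-\kappa(k)}$.

A single noise law can display the whole table. Take $\xi=\sum_{j\ge1}2^{-j}\zeta_j$, with independent $\zeta_j$ uniform on $[-1,1]$. Then $\phi(w)=\prod_j\sin(2^{-j}w)/(2^{-j}w)$, and the first positive zero of multiplicity $k$ is $2^k\pi$. For $n\asymp a^{-2s-\theta}$ in model (1.1), the limit of $a^{-2s}R(n,a)$ is an infinite staircase in $\theta$. It equals $\Lambda(2^k\pi)^{-2s}$ on the $k$-th of the intervals $(1,2)$, $(2,5/2)$, $(5/2,4)$, $(4,9/2),\dots$

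## 4. An example where more noise helps

In this section $\xi$ has the triangular density $(1-|x|)_+$, and the model is (1.1). Put
$$Q=\frac{\log(1+a)}{-\log(1-a^2)}=\frac1a-\frac12+O(a),\qquad 
\lambda_j=\frac{j^4}{a\,\big(a^2+\|j/Q\|_{\mathbb Z}\big)^{3/2}}. \tag{4.1}$$

**Theorem 4.1.** *For triangular noise, all $n\ge1$ and all $0<a\le1/2$,*
$$R(n,a)\asymp n^{-\frac{2s}{2s+1}}+\min_{J=0,1,2,\dots}\Big\{\Big(\frac a{J+1}\Big)^{2s}+\frac1n\sum_{j=1}^J\lambda_j\Big\}. \tag{4.2}$$

**Corollary 4.2.** *For triangular noise, the following hold.*

*(i) If $n\le a^{-4s-6}$, then $R(n,a)\asymp n^{-2s/(2s+1)}+\min\{a^{2s},(a/n)^{4s/(4s+7)}\}$.*

*(ii) For integers $N\to\infty$ and $n=\lceil N^{4s+8}\rceil$,*
$$R\Big(n,\frac1N\Big)\asymp N^{-4s},\qquad R\Big(n,\frac1{N-\sqrt2}\Big)\asymp N^{-4s-\frac{6s}{4s+11}}.$$

The exponent in (i) corresponds to a degree of ill-posedness $5/4$, whereas a fixed triangular noise has degree $2$. In (ii), the two levels are asymptotically equivalent, and the larger one gives the smaller risk. Hence no expression monotone in $a$ can describe $R(n,a)$ up to constants.

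## 5. Proofs

Fix a compact interval $\Delta$ of positive length and $\epsilon_0>0$ such that $\Delta'=\Delta+[-\epsilon_0,\epsilon_0]$ lies in the interior of $\log I$.

5.1. **Two preliminary lemmas.**

**Lemma 5.1.** *(i) For each $L'>L_0$, there is a density $f_0$ supported in $I$, bounded away from zero on $\exp\Delta'$, with $|f_0^\flat|_s^2<L'$.*

*(ii) As $T\to\infty$, $\ \sup_{f\in\mathcal F}\frac1{2\pi}\int_{|u|>T}|\mathcal Mf|^2\le(\Lambda+o(1))T^{-2s}$.*

*Proof.* For (i), take a density whose squared seminorm is less than $L'$. Mix it with a small proportion of a smooth density supported in $I$ and positive in its interior.

For (ii), let $0<\eta<1$ and choose $h_0=f_0^\flat$ with $|h_0|_s^2\le L_0+\eta^2$. Let $h=f^\flat$ with $f\in\mathcal F$. A mixture of densities is a density, so
$$L_0\le|(1-\eta)h_0+\eta h|_s^2=(1-\eta)|h_0|_s^2+\eta|h|_s^2-\eta(1-\eta)|h-h_0|_s^2 .$$
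Thus $|h-h_0|_s^2\le(\Lambda+\eta)/(1-\eta)$. The tail integral of $h-h_0$ is at most $T^{-2s}$ times this quantity, and that of the fixed function $h_0$ is $o(T^{-2s})$. Apply the triangle inequality, then let $\eta\to0$. □

**Lemma 5.2.** *Let $f,\tilde f$ be square integrable densities supported in $I$, equal outside $\exp\Delta$, with $f\ge c_1>0$ on $\exp\Delta'$. Let $P_f$ denote the law of $Y$. In both models, for fixed $c$ and $c_1$,*
$$\chi^2(P_{\tilde f},P_f)\lesssim\int|m_c(u)|^2\,|\mathcal M_c(\tilde f-f)(u)|^2du .$$

*Proof.* Write $\log U=e_a(\xi)$. Since $a\le1/2$, the function $e_a$ is $1$-Lipschitz on $[-1,1]$. Let $g,\tilde g$ be the two densities of $\log Y$. They can differ only at points $t=t'+e_a(x)$ with $t'\in\Delta$ and $x\in\operatorname{supp}\xi$. These points lie in a fixed bounded set, and at each of them
$$g(t)\gtrsim\mathbb P(|\xi-x|\le\epsilon_0).$$
Cover $\operatorname{supp}\xi$ by finitely many balls of radius $\epsilon_0/2$ centred in it. Each has positive probability, so the right-hand side is bounded below uniformly in $x$. Hence $\chi^2\lesssim\int e^{2ct}(\tilde g-g)^2dt$. The Fourier transform of $e^{ct}g(t)$ is $m_c\mathcal M_cf$, and Plancherel's formula concludes. □

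5.2. **Proof of Proposition 2.1.**

*Proof of (i).* The transforms $\mathcal Mf$, $f\in\mathcal F$, are uniformly bounded, so the $f^\flat$ form a bounded subset of the Sobolev space $H^s(\mathbb R)$. Now $\mathcal M_cf$ is the Fourier transform of $e^{(c+1/2)t}f^\flat(t)$, and multiplication by a smooth compactly supported function is bounded on $H^s$. Therefore
$$\sup_{f\in\mathcal F}\int(1+u^2)^s|\mathcal M_cf(u)|^2du<\infty .$$
Moreover, $Y^{c+iu}/m_c(u)$ has mean $\mathcal M_cf(u)$ and variance $O(|m_c(u)|^{-2})$. Both bounds follow from Plancherel's formula, using for the first that $x^{2c+1}\asymp1$ on $I$.

*Proof of (ii).* Choose an interval $\Delta_0$ in the interior of $\Delta$, of length $2\pi/\omega$ with $\omega\ge1$. Let $b$ be smooth, supported in $\Delta$, and equal to $1$ on $\Delta_0$. For $1\le l\le M:=\lceil T\rceil$, set $u_l=\omega l$ and
$$\varphi_l(x)=\frac d{dx}\Big[x^{1/2}\,b(\log x)\,\frac{\sin(u_l\log x)}{u_l}\Big].$$
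These functions are uniformly bounded and have integral zero. An integration by parts gives
$$\mathcal M_c\varphi_l(u)=-\frac{c+iu}{u_l}\int e^{(c+1/2)t}b(t)\sin(u_lt)e^{iut}dt .$$
Thus, for every fixed $c$ and $p$,
$$|\mathcal M_c\varphi_l(u)|\lesssim\big(1+\big||u|-u_l\big|\big)^{-p}. \tag{5.1}$$

Let $S=\sum_{l\le M}\mu(u_l)^{-2}$ and $\Gamma'=\min\{T^{-2s},S/n\}$. By (2.1), $\mu(u_l)\lesssim\mu(u)$ on $[u_l-\omega,u_l]$, so $\Gamma'\gtrsim\Gamma$. Take $f_0$ from Lemma 5.1 with $L'=L$. For a small constant $\eta>0$ and $\sigma\in\{-1,1\}^M$, put
$$f_\sigma=f_0+\sum_l\sigma_l\theta_l\varphi_l,\qquad \theta_l^2=\frac{\eta\,\Gamma'}{S\,\mu(u_l)^2},\qquad\text{so that }\sum_l\theta_l^2=\eta\Gamma' .$$
For $p>2s+1$, the sum over $l$ of the right-hand side of (5.1) is bounded. The Cauchy-Schwarz inequality then gives
$$|(f_\sigma-f_0)^\flat|_s^2\lesssim\sum_l\theta_l^2u_l^{2s}\lesssim\eta,\qquad \|f_\sigma-f_0\|_\infty^2\lesssim M\eta\Gamma'\lesssim\eta .$$
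For small $\eta$, the $f_\sigma$ thus belong to $\mathcal F$ and satisfy $f_\sigma\ge f_0/2$. If $\sigma,\sigma'$ differ only at $l$, then Lemma 5.2, (2.1) and (5.1) with $p$ large yield
$$\chi^2(P_{f_{\sigma'}},P_{f_\sigma})\lesssim\theta_l^2\mu(u_l)^2\le\eta/n .$$

On $\Delta_0$ we have $\varphi_l^\flat(t)=\cos(u_lt)+\sin(u_lt)/(2u_l)$. These functions are orthogonal in $\mathbb L^2(\Delta_0)$, with squared norms at least $\pi/\omega$. For small $\eta$, Lemma A.1 gives $R(n,a)\gtrsim\Gamma'$.

For the survival function, note that $\|G\|^2\gtrsim\int_{\Delta_0}|e^{-t/2}G(e^t)|^2dt$ for every $G$. On $\Delta_0$,
$$e^{-t/2}(\overline F_\sigma-\overline F_0)(e^t)=-\sum_l\sigma_l\theta_l\frac{\sin(u_lt)}{u_l}.$$
The same lemma gives $\overline R(n,a)\gtrsim\sum_l\theta_l^2u_l^{-2}\gtrsim T^{-2}\Gamma'$. □

5.3. **Proof of Theorem 2.2.** Let $\ell=\log((1+a)/(1-a))\asymp a$ and $c=\pm1/2$. Direct integration gives
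$$|m_c(u)|^2=\frac{\big((1+a)^{c+1}-(1-a)^{c+1}\big)^2+4(1-a^2)^{c+1}\sin^2(\ell u/2)}{4a^2\big((c+1)^2+u^2\big)} .$$
Hence
$$|m_c(u)|\asymp\mu(u):=\frac{a+\langle\ell u\rangle}{a(1+|u|)}.$$
Since $\langle\ell(u+v)\rangle\le\langle\ell u\rangle+\ell|v|$, condition (2.1) holds with $q=2$, uniformly in $a$.

Let $T_j=(2j+1)\pi/\ell$, and note that $T_0>1$. On $[0,T_0]$ we have $\mu\asymp1$. For $j\ge1$,
$$\int_{T_{j-1}}^{T_j}\mu^{-2}\asymp\frac{j^2}a\int_{-\pi}^\pi\frac{dx}{(a+|x|)^2}\asymp\frac{j^2}{a^2}.$$
Therefore $\int_0^T\mu^{-2}$ has order $T$ for $T\le T_0$, and order $aT^3$ for $T\ge T_1$. Also, $\int_0^T(1+u)^{-2}\mu^{-2}du\lesssim1+aT$ for all $T$. We apply Proposition 2.1 and (2.2) in two cases.

Suppose that $n\le a^{-2s-2}$. The upper bound with $T=\min\{n^{1/(2s+1)},T_0\}$ gives $R\lesssim n^{-2s/(2s+1)}+a^{2s}$. The lower bound with $T=T_1$ gives $R\gtrsim\min\{a^{2s},(na^2)^{-1}\}=a^{2s}$. The choice $T=T_0$ gives $\overline R\lesssim a^{2s+2}+1/n\lesssim1/n$. These are the announced orders in this range.

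Suppose that $n>a^{-2s-2}$. Take $T=T_1(na^{2s+2})^{1/(2s+3)}\asymp(n/a)^{1/(2s+3)}$, so that $T^{-2s}\asymp aT^3/n$. We obtain $R\asymp T^{-2s}$ and $\overline R\asymp1/n+T^{-2s-2}$. By (2.2), adding $n^{-2s/(2s+1)}$ does not change the order of $R$. □

5.4. **Proof of Lemma 3.1.** We have $m((w+z)/a)=\mathbb E[e^{iw\xi}G(\xi)]$, where
$$G(\zeta)=\exp\Big\{\Big(-\frac12+i\frac{w+z}a\Big)\log(1+a\zeta)-iw\zeta\Big\}=\sum_{l\ge0}g_l\zeta^l .$$
On the complex disc $|\zeta|\le1/r$, we have $|a\zeta|\le r\le1/2$, $|z\zeta|\le1$ and $|a\zeta^2|\le1$. Expanding the logarithm, the exponent equals
$$iz\zeta-\tfrac i2wa\zeta^2+O\big(a|\zeta|+a|z||\zeta|^2+a^2|\zeta|^3\big)=iz\zeta-\tfrac i2wa\zeta^2+O(r).$$
Put $\tau=e^{i\pi/4}\sqrt{wa}$ and $G_0(\zeta)=\exp(iz\zeta-\tau^2\zeta^2/2)$. On the disc, $G=O(1)$ and $G-G_0=O(r)$. Cauchy's estimates give $|g_l|\lesssim r^l$ uniformly in $l$, and
$$g_k=\frac{\tau^k}{k!}\mathrm{He}_k(iz/\tau)+O(r^{k+1})=\frac1{k!}\prod_{l=1}^k(iz-\tau x_l)+O(r^{k+1}).$$
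Finally, $\mathbb E[\xi^le^{iw\xi}]=0$ for $l<k$, and the terms with $l>k$ contribute $O(r^{k+1})$. □

5.5. **Proof of Theorem 3.2.** We first describe $m$ near $w/a$, where $w$ is a zero of multiplicity $k$. Write $u=(w+z)/a$ with $z$ real and $|z|\le z_0$, and let $r=|z|+\sqrt a$. Here $z_0$ is a small constant and $a$ is small enough. Since $i$ and $e^{i\pi/4}$ are linearly independent over $\mathbb R$, each factor of Lemma 3.1 with $x_l\ne0$ has modulus of order $r$.

*Case 1: model (1.1), $k$ even.* Lemma 3.1 gives
$$|m(u)|\asymp r^k. \tag{5.2}$$

*Case 2: model (1.1), $k$ odd.* The main term has modulus of order $|z|r^{k-1}$, and the error is $O((z^2+a)r^{k-1})$. For any large enough constant $B$,
$$|m(u)|\lesssim(|z|+a)r^{k-1},\qquad\text{and}\qquad |m(u)|\gtrsim|z|r^{k-1}\ \text{ if }Ba\le|z|\le z_0. \tag{5.3}$$

To cover the remaining range, put $\Phi(v)=a^{-(k+1)/2}m(w/a+v)$ for complex $v$, and apply Lemma 3.1 with $z=av$. As $a\to0$, the rescaled main term tends to $\gamma'v$ uniformly on compact sets, for some $\gamma'\ne0$. The rescaled error bound tends to $C_1$. Fix $B\ge4C_1/|\gamma'|$. For small $a$,
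$$|\Phi(v)-\gamma'v|\le2C_1\le|\gamma'|B/2\qquad\text{on }|v|\le B .$$
By Rouché's theorem, $\Phi$ has exactly one zero $v_*$ in this disc, and it is simple. On the boundary, $|\Phi(v)/(v-v_*)|\ge|\gamma'|/4$. The minimum modulus principle extends this bound to the disc. With $u_*=w/a+v_*$, we obtain
$$m(u_*)=0,\qquad |m(u)|\gtrsim a^{(k+1)/2}|u-u_*|\quad\text{for }|u-w/a|\le B. \tag{5.4}$$

*Case 3: model (3.1).* Here $m(u)=\phi(w+z+ia/2)$, so
$$|m(u)|\asymp(|z|+a)^k. \tag{5.5}$$

*Proof of (i).* Let $T=W/a$. Take $z_0$ so small that the $z_0$-neighbourhoods of the zeros in $(0,W)$ are disjoint and contained in $(0,W)$. For $0\le u\le T$, put $Z_j(u)=Y_j^{-1/2+iu}/m(u)$, except on the intervals $|u-w/a|\le B$ of Case 2. On these, put
$$Z_j(u)=\frac{Y_j^{-1/2+iu}-Y_j^{-1/2+iu_*}}{m(u)}\qquad(u\neq u_*).$$
The subtracted term has mean zero because $m(u_*)=0$. Hence $\mathbb E Z_j(u)=\mathcal Mf(u)$ for almost all $u\in[0,T]$. Set $Z_j(-u)=\overline{Z_j(u)}$, and define $\widehat f$ by $(\widehat f^\flat)^\star=\mathbf 1_{[-T,T]}\,n^{-1}\sum_jZ_j$. By Plancherel's formula and Lemma 5.1,
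$$\mathbb E\|\widehat f-f\|^2\le(\Lambda+o(1))T^{-2s}+\frac1{\pi n}\int_0^T\mathbb E|Z_1(u)|^2du .$$

On $[0,T]$ we have $m(u)=\phi(au)+O(a)$. The frequencies for which $au$ is outside the neighbourhoods of the zeros therefore contribute $O(1/a)$ to the integral. Up to constants, a zero contributes at most
$$\frac1a\int\frac{dz}{(|z|+\sqrt a)^{2k}}\asymp a^{-k-1/2}\ \text{ in Case 1},\qquad \frac1a\int\frac{dz}{(|z|+a)^{2k}}\asymp a^{-2k}\ \text{ in Case 3}.$$
In Case 2, $\log Y_1$ is bounded, so (5.4) gives $|Z_1(u)|\lesssim a^{-(k+1)/2}$ on the central interval. Together with (5.3), this bounds the contribution by a constant times
$$a^{-k-1}+\frac1a\int_{|z|\ge Ba}\frac{dz}{z^2a^{k-1}}\asymp a^{-k-1}.$$
Summing over the finitely many zeros in $(0,W)$ proves (i).

*Proof of (ii).* Put $\nu=w/a$, and let
$$(\rho,M)=\big(a^{k/2},\lceil a^{-1/2}\rceil\big),\qquad \big(a^{(k+1)/2},1\big),\qquad \big(a^k,1\big)$$
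in Cases 1, 2 and 3 respectively. In each case $M/\nu\to0$ and $\rho^2/M\asymp a^{\kappa(k)}$. Moreover,
$$|m(\nu+v)|\lesssim\rho\,(1+|v|/M)^k,\qquad v\in\mathbb R. \tag{5.6}$$
For $a|v|\le z_0$, this follows from (5.2), (5.3) and (5.5). For other $v$, the right-hand side is bounded below and $m$ is bounded.

Write $\Delta=[t_0,t_0+D]$. Take a smooth real $b$ with compact support in $(0,D)$ and $\|b\|=1$. For $1\le l\le M$, put
$$b_l(t)=b\big(M(t-t_0)-(l-1)D\big),\qquad \psi_l=\Big(\frac d{dt}+\frac12\Big)\Big[b_l(t)\frac{\sin(\nu t)}\nu\Big].$$
The $\psi_l$ have disjoint supports in $\Delta$, are uniformly bounded, and satisfy $\int e^{t/2}\psi_l(t)dt=0$. Since $M/\nu\to0$, the Leibniz formula and the Riemann-Lebesgue lemma give, for each integer $p\ge0$ and uniformly in $l$,
$$\|\psi_l^{(p)}\|^2=(1+o(1))\frac{\nu^{2p}}{2M}. \tag{5.7}$$

Take $f_0$ from Lemma 5.1 with $L'=L_0+\eta\Lambda/4$, and let $h_0=f_0^\flat$. For $\sigma\in\{-1,1\}^M$, define $f_\sigma$ by
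$$f_\sigma^\flat=h_0+g_\sigma,\qquad g_\sigma=\theta\sum_l\sigma_l\psi_l,\qquad\theta^2=2(1-\eta/2)\Lambda\nu^{-2s}.$$
As $\theta\to0$, each $f_\sigma$ is a density with $f_\sigma\ge f_0/2$ for small $a$. For an integer $p>s$, Hölder's inequality and (5.7) give
$$|g_\sigma|_s^2\le\|g_\sigma\|^{2-2s/p}\,\|g_\sigma^{(p)}\|^{2s/p}=(1-\eta/2)\Lambda+o(1).$$
For every $H>0$, the scalar product of $h_0$ and $g_\sigma$ associated with $|\cdot|_s$ is at most
$$H^{2s}\|h_0\|\,\|g_\sigma\|+|g_\sigma|_s\Big(\frac1{2\pi}\int_{|u|>H}|u|^{2s}|h_0^\star|^2du\Big)^{1/2}$$
in modulus. Since $\|g_\sigma\|\to0$, this scalar product tends to zero uniformly in $\sigma$. Hence $|f_\sigma^\flat|_s^2\le L-\eta\Lambda/4+o(1)$, and $f_\sigma\in\mathcal F$ for small $a$.

The rapid decay of $b^\star$ gives, for every $p$,
$$|\psi_l^\star(u)|\lesssim M^{-1}\big(1+\big||u|-\nu\big|/M\big)^{-p}.$$
The function $|m|$ is even on $\mathbb R$. If $\sigma,\sigma'$ differ in one coordinate, Lemma 5.2 and (5.6) thus yield
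$$\chi^2(P_{f_{\sigma'}},P_{f_\sigma})\lesssim\theta^2\rho^2/M\asymp a^{2s+\kappa(k)}.$$
By Lemma A.1 and (5.7), there is a constant $C$, depending on $\eta$, such that
$$R(n,a)\ge\Big(1-C\sqrt{na^{2s+\kappa(k)}}\Big)\big(1-\eta/2+o(1)\big)\Lambda\nu^{-2s}.$$
Choosing $c_0$ and $a_0$ small proves (ii). □

5.6. **Proof of Corollary 3.3.** For the upper bound in (i), apply Theorem 3.2(i) at some $W'>W$ such that $\phi$ has no zero in $[W,W']$. For the lower bound, use (2.2) if $\phi$ has no zero in $(0,W)$. Otherwise, apply Theorem 3.2(ii) at a zero $w<W$ which attains $K(W)$, with $\eta$ such that $(1-\eta)w^{-2s}>W^{-2s}$.

For (ii), the lower bound is Theorem 3.2(ii) with $\eta\to0$. The upper bound follows from Theorem 3.2(i), by letting first $a\to0$ and then $W\uparrow w$. □

5.7. **Proof of Theorem 4.1.** Put $\alpha=\log(1+a)\asymp a$ and $\delta=-\log(1-a^2)\asymp a^2$, so that $Q=\alpha/\delta$. Two integrations by parts give
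$$m_{-3/2}(u)=\frac{E(u)}{a^2(u^2+1/4)},\qquad E(u)=2-\sqrt{1+a}\,e^{i\alpha u}-\sqrt{1-a}\,e^{-i(\alpha+\delta)u}.$$
Let $x,y\in[-\pi,\pi]$ be congruent to $\alpha u$ and $(\alpha+\delta)u$ modulo $2\pi$. Then
$$\operatorname{Re}E=(2-\sqrt{1+a}-\sqrt{1-a})+\sqrt{1+a}\,(1-\cos x)+\sqrt{1-a}\,(1-\cos y)\asymp a^2+x^2+y^2,$$
$$\operatorname{Im}E=y-x+O(a^2+x^2+y^2).$$
Since $y^2\lesssim x^2+|y-x|$, it follows that $|E|\asymp a^2+x^2+|y-x|$.

If $|y-x|\le\pi$, then $|y-x|=\langle\delta u\rangle$. Otherwise $\langle\delta u\rangle\ge\pi-|x|$, so $x^2+\langle\delta u\rangle\asymp1\asymp|E|$. In both cases,
$$|m_{-3/2}(u)|\asymp\mu(u):=\frac{a^2+\langle\alpha u\rangle^2+\langle\delta u\rangle}{a^2(1+|u|)^2}.$$
By subadditivity of $\langle\cdot\rangle$, condition (2.1) holds with $q=4$, uniformly in $a$.

Let $V(T)=\int_0^T\mu^{-2}$, and note that $V(1)\asymp1$. Proposition 2.1 gives
$$R(n,a)\asymp\inf_{T\ge1}\{T^{-2s}+V(T)/n\}. \tag{5.8}$$
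For the lower bound, take $T=1$ if $V(1)\ge n$, and otherwise take the $T$ at which the two terms are equal.

Let now $T_j=(2j+1)\pi/\alpha$. If $\alpha u=2\pi j+x$ with $|x|\le\pi$, then $\langle\delta u\rangle=2\pi\|j/Q\|_{\mathbb Z}+O(a|x|)$. As $a|x|\le a^2+x^2$, the numerator of $\mu(u)$ has order $a^2+x^2+\|j/Q\|_{\mathbb Z}$. Thus $\mu\asymp1$ on $[0,T_0]$ and, for $j\ge1$,
$$\int_{T_{j-1}}^{T_j}\mu^{-2}\asymp\frac{j^4}a\int_{-\pi}^\pi\frac{dx}{(a^2+\|j/Q\|_{\mathbb Z}+x^2)^2}\asymp\lambda_j .$$
Also $V(T_0)\asymp1/a\lesssim\lambda_1$.

The upper bound in (4.2) follows from (5.8) with $T=T_J$ if $J\ge1$, and with $T=\min\{n^{1/(2s+1)},T_0\}$ if $J=0$. Conversely, given $T\ge1$, take $J$ with $T_J\le T<T_{J+1}$, or $J=0$ if $T<T_0$. Then $T^{-2s}\gtrsim(a/(J+1))^{2s}$ and $V(T)\gtrsim\sum_{j\le J}\lambda_j$. Together with (2.2), this gives the lower bound. □

5.8. **Proof of Corollary 4.2.** Put $S_J=\sum_{j\le J}\lambda_j$. Inside the minimum in (4.2), one term decreases with $J$ and the other increases. If they have the same order at some $J$, that is the order of the minimum. For $1\le J\le Q/2$, (4.1) gives
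$$S_J\asymp a^{-5/2}J^{7/2}. \tag{5.9}$$

*Proof of (i).* If $a$ is bounded away from zero, then $n$ is bounded and both sides have order one. Let $a$ be small, and put $J_*=(na^{2s+5/2})^{1/(2s+7/2)}$. The assumption on $n$ gives $J_*\le1/a$.

If $J_*\le1$, then $S_1/n\gtrsim a^{2s}$, and the minimum has order $a^{2s}$. Otherwise, choose $1\le J\le Q/2$ with $J\asymp J_*$. By (5.9), both terms have order $(a/J_*)^{2s}=(a/n)^{4s/(4s+7)}$.

*Proof of (ii).* Let first $a=1/N$. By (4.1), $(2N-1)/Q=2+O(N^{-2})$, so $\lambda_{2N-1}\asymp N^8$. If $J\ge2N-1$, then $S_J/n\gtrsim N^{-4s}$. If $J<2N-1$, then $(a/(J+1))^{2s}\gtrsim N^{-4s}$. The choice $J=\lfloor Q/2\rfloor$ attains this order by (5.9).

Let now $a=1/(N-\sqrt2)$. Then $Q=N-\vartheta+O(1/N)$ with $\vartheta=\sqrt2+1/2$. As $\vartheta$ is a quadratic irrational, $\|p\vartheta\|_{\mathbb Z}\gtrsim1/p$ for all integers $p\ge1$. Put $P=\lceil N^{3/(4s+11)}\rceil$. Since $P=o(\sqrt N)$, for large $N$ we have
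$$\|pQ\|_{\mathbb Z}\gtrsim1/p,\qquad1\le p\le P. \tag{5.10}$$
Take $J=\lfloor(P+1/2)Q\rfloor\asymp PN$. We claim that $S_J\asymp N^{13/2}P^{11/2}$.

For the upper bound, group the indices $j\le J$ by the integer $p\in\{0,\dots,P\}$ nearest to $j/Q$. In group $p$,
$$\lambda_j\lesssim N^{13/2}P^4\,|j-pQ|^{-3/2}.$$
The sum of $|j-pQ|^{-3/2}$ over the group is $O(1)$ for $p=0$, and $O(\|pQ\|_{\mathbb Z}^{-3/2})$ for $p\ge1$. By (5.10), the points $0,Q,\dots,PQ$ are separated modulo one by a constant times $1/P$. Hence
$$\sum_{p=1}^P\|pQ\|_{\mathbb Z}^{-3/2}\lesssim\sum_{l\ge1}(P/l)^{3/2}\lesssim P^{3/2},$$
which gives the upper bound.

For the lower bound, Dirichlet's approximation theorem provides $1\le p\le P$ with $\|pQ\|_{\mathbb Z}\le1/P$. By (5.10), $p\asymp P$. The integer $j$ nearest to $pQ$ satisfies $j\le J$, $j\asymp PN$ and $a^2+\|j/Q\|_{\mathbb Z}\lesssim1/(PN)$. Thus $\lambda_j\gtrsim N(PN)^{11/2}$, and the claim is proved.

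Since $P^{2s+11/2}\asymp N^{3/2}$, both terms inside the minimum have order $N^{-4s}P^{-2s}$. The term $n^{-2s/(2s+1)}$ in (4.2) does not change the order at either noise level. Indeed, at each level the order of the minimum is $T^{-2s}$ with $T\lesssim N^2P$, and $T^{2s+1}\lesssim N^{4s+2+3/2}\le n$. □

## Appendix

**Assouad's lemma.** We use the following form of this classical lemma (see Tsybakov [2009], Chapter 2). We include the proof because the constant matters in Theorem 3.2.

**Lemma A.1.** *Let $e_1,\dots,e_M$ be nonzero orthogonal vectors of a real Hilbert space, and let $h_\sigma=h_0+\sum_l\sigma_le_l$ for $\sigma\in\{-1,1\}^M$. Let $P_\sigma$ be laws such that $\chi^2(P_{\sigma'},P_\sigma)\le\epsilon/n$ whenever $\sigma,\sigma'$ differ in one coordinate. Then every estimator $\widehat h$ based on $n$ independent observations satisfies*
$$\max_\sigma\mathbb E_\sigma\|\widehat h-h_\sigma\|^2\ge\big(1-\sqrt{\epsilon/2}\big)\sum_l\|e_l\|^2 .$$

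*Proof.* Let $\widehat\sigma_l=(\widehat h-h_0,e_l)/\|e_l\|^2$. By Bessel's inequality, the loss is at least $\sum_l\|e_l\|^2(\widehat\sigma_l-\sigma_l)^2$. Average over $\sigma$, pairing the vectors $\sigma,\sigma'$ that differ only at $l$. Since $\frac12[(x-1)^2+(x+1)^2]\ge1$, the average of $\mathbb E_\sigma(\widehat\sigma_l-\sigma_l)^2$ over such a pair is at least $1-\mathrm{TV}(P_\sigma^{\otimes n},P_{\sigma'}^{\otimes n})$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ bound this total variation distance by $\sqrt{\epsilon/2}$. □
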